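# A Zero-One Law for Sum Queries of Piecewise Monotone Distance-based Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points $P$ in $\mathbb{R}^d$ and a non-negative function $F$, a sum query asks for a $(1+\epsilon)$-approximation of $\sum_{p\in P}F(\|p-q\|)$ at a point $q$. We determine which fixed functions $F$ with finitely many monotone pieces admit fast sum queries in high dimensions. Call $F$ *spike-free* if, on every interval $[a,b]$ with $0<a<b\le 2a$, its supremum is at most a constant times its average. For such $F$, any $m$ online queries can be answered on a real RAM, with high probability, in total time $(n+m/\epsilon^2)(d\log n)^{O(1)}$. This includes preprocessing, and the exponent depends on $F$. For every other $F$ with finitely many pieces, polynomial preprocessing and query time $n^{1-\delta}d^{O(1)}$ are impossible, assuming the Orthogonal Vectors conjecture for real RAMs with advice. Under the same conjecture, the same condition decides whether the complete graph with weights $F(\|p-p'\|)$ can be spectrally sparsified in near-linear time. Imposing the condition on all intervals characterizes, unconditionally, the existence of small core-sets. Our main tool is a core-set for covering by a constant number of parallel slabs of unrelated widths, whose size and expansion factor are polynomial in $d$.

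**Keywords and phrases** Sum Query, Zero-One Law, Core-set, High Dimensions, Spectral Sparsification

## 1 Introduction

Let $P$ be a multiset of $n$ points in $\mathbb{R}^d$, where $d$ may be large, and let $f(p,q)=F(\|p-q\|)$ for a non-negative function $F$. The *sum query* problem is to preprocess $P$ so that
$$S(q)=\sum_{p\in P}f(p,q)$$
can be estimated within a factor $1\pm\epsilon$ at any query point $q$. We ask which functions $F$ allow near-linear preprocessing and a query time polynomial in $d$, $\log n$ and $1/\epsilon$.

Two approaches are known. For functions such as $F(r)=r$, a small weighted subset of $P$, called a *core-set*, answers every query [9]. Huang and Xu [12] observed that no core-set exists for *locally dominating* functions such as $r^{-2}$, where one nearby point can outweigh all the others. They combined coarse proximity search with sampling, and obtained query time about $n^{0.5+c}$ for every decreasing $F$ with $F(r)=O(F(2r))$. Backurs, Charikar, Indyk and Siminelakis [5] later achieved query time logarithmic in $n$ and the aspect ratio for all *smooth* $F$. These are the functions that change by a bounded factor when the distance changes by a bounded factor. In the other direction, rapidly decreasing functions such as the Gaussian are conditionally hard [2, 5].

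Many functions fall under none of these results. The Lennard-Jones energy measured from its minimum, $(2r^{-6}-1)^2$, is locally dominating and so has no core-set. It also vanishes at a positive distance, so it is not smooth. The same holds for $|\ln r|$. A function may also vanish at several distances, at a different rate at each.

Throughout, $F$ is fixed, finite on $(0,\infty)$, and *piecewise monotone*. This means that finitely many *breakpoints* split $(0,\infty)$ into open intervals on each of which $F$ is monotone. The values at the breakpoints are arbitrary, and $F(0)$ may be infinite.

▶ **Definition 1.** Consider the inequality
$$\sup_{r\in I}F(r)\le \frac{\Delta}{|I|}\int_I F(r)\,dr. \tag{1}$$

1. $F$ is *spike-free* if, for some constant $\Delta\ge1$, (1) holds for all $I=[a,b]$ with $0<a<b\le 2a$.
2. $F$ is *globally spike-free* if $F(0)<\infty$ and, for some constant $\Delta\ge 1$, (1) holds for all $I=[a,b]$ with $0\le a<b$.

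Inequality (1) is known in analysis as the reverse Hölder condition $RH_\infty$ [8]. For decreasing $F$, being spike-free is equivalent to the growth condition of Huang and Xu.

We work on a real RAM with arithmetic, square roots, comparisons and random bits, and without a floor function. An algorithm may contain finitely many constants that depend on $F$. Otherwise it accesses $F$ only by evaluating $f$ on pairs of input points. The notation $\tilde O(\cdot)$ hides a factor $(d\log n)^{O(1)}$ whose constants, including the exponent, depend only on $F$. High probability means probability $1-n^{-c}$ for any fixed $c$.

**Our Result:** Every piecewise monotone $F$ belongs to exactly one of three classes.

1. *$F$ is globally spike-free.* Then every $P$ has a core-set of size $\tilde O(\epsilon^{-2})$ (Theorem 11). Examples are $|r-1|$, $(1-e^{1-r})^2$ and $\min\{|r-1|,\ 1/\ln(e+1/|r-2|)\}$.
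2. *$F$ is spike-free, but not globally.* Then some sets in dimension $O(\log n)$ have no core-set other than the whole set (Theorem 11). Nevertheless, in this class and the previous one, preprocessing and any $m$ online queries take $\tilde O(n+m/\epsilon^2)$ time in total (Theorem 5). Examples are $r^{-2}$, $|\ln r|$ and $(2r^{-6}-1)^2$.
3. *$F$ is not spike-free.* Then polynomial preprocessing cannot give query time $n^{1-\delta}d^{O(1)}$, even amortized and even for a polynomial approximation factor (Theorem 12). This assumes the Orthogonal Vectors conjecture for real RAMs with advice, stated in Section 4. Examples are $e^{-r^2}$, $\max\{0,r-1\}$ and $\max\{1-r,(r-1)^2\}$.

Thus, under the conjecture, a data structure can overcome the lack of a core-set exactly when the lack is caused by different scales of distance, as it is in local domination.

The same boundary governs spectral sparsification of the complete graph with weights $f(p,p')$. It takes $\tilde O(n/\epsilon^2)$ time in the first two classes and, under the conjecture, essentially quadratic time in the third (Theorem 15). None of our bounds depends on the aspect ratio or on a lower bound for $S(q)$.

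The query time is amortized in general. It is $\tilde O(\epsilon^{-2})$ in the worst case if, for $r>0$,
$$F(r)=F_0(r)\,|\pi(r^2)|^{\alpha}\quad\text{with $F_0$ positive and smooth, $\pi$ a polynomial, and $\alpha\ge0$.} \tag{2}$$
This covers all the examples listed for the second class. We leave open whether near-linear preprocessing always allows such a worst-case bound. Our exponents are large, and for smooth $F$ the earlier structures have better polynomial factors.

**Our Technique:** A spike gives a short hardness reduction. The main task is to show that the absence of spikes always gives an algorithm. We reduce sum queries to finding a point whose contribution is within a factor $\tilde O(1)$ of the largest, and then reduce this search to one scale of distance. Within one scale, $F$ is small on a union of a few intervals, and (1) keeps it fairly small when each interval is expanded in proportion to its own length. We therefore need a small subset such that, whenever a few intervals cover its distances to $q$, the expanded intervals cover all the distances.

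The difficulty is that the lengths of the intervals need not be polynomially related. Lifting to polynomials of bounded degree then loses the shorter intervals. We show that the 0/1 vectors recording which points belong to which group of intervals span a space of small dimension, over all queries together. Multiplying by these vectors separates the groups *exactly*, so each group can be treated at its own scale. The data structure learns this space from the queries it receives.

**Related Work:** The closest classification is that of Alman, Chu, Schild and Song [2]. They nearly characterize the *decreasing* functions whose graphs can be sparsified quickly, give a separate algorithm for $|\langle p,q\rangle|$, and expect the situation for other functions to be much more complicated. Their results are quantitative and allow $F$ to vary with $n$, while ours concern a fixed $F$. For smooth functions, Quanrud [19] gives near-linear sparsification, and Charikar, Kapralov and Waingarten [7] reduce the query dependence to $1/\epsilon$ in the positive definite case. Zero-one laws of a similar form are known for streaming sums [6].

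Core-sets of size polynomial in $d$ are known for many losses that grow monotonically away from a single zero [15, 22]. Jambulapati, Lee, Liu and Sidford [15] also note that an asymmetric zero rules them out. Core-sets for covering by intervals on the line appear in [1]. For two slabs that need not be parallel, no small $(1+\epsilon)$-core-set exists even in $\mathbb{R}^3$ [10]. Other borrowed ideas are credited where they are used.

## 2 Query Algorithm by Maximum Search and Sampling

This section gives the query algorithm, assuming a search structure that is built in Section 3.

### 2.1 Starting Point: Growth of Spike-free Functions

The *pieces* of $F$ are its open intervals of monotonicity, its breakpoints, and the point $0$. Let $k$ be their number. We may assume that there is at least one breakpoint. Let $r_-$ be half the smallest breakpoint and $r_+$ twice the largest.

▶ **Lemma 2.** *For every spike-free $F$ there is an integer $t$ with the following properties, where $J\subseteq I=[a,b]$ are closed intervals of positive length.*

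1. *If $a>0$, then $\sup_I F\le \big(2\frac ba\frac{|I|}{|J|}\big)^t\sup_J F$.*
2. *If $F$ is globally spike-free and $a\ge 0$, then $\sup_I F\le \big(2\frac{|I|}{|J|}\big)^t\sup_J F$.*
3. *If $x,x'$ are within a factor $\lambda$ of each other, and both lie in $(0,r_-]$ or both in $[r_+,\infty)$, then $F(x)\le(3\lambda)^{2t}F(x')$.*

**Proof.** Call an interval *admissible* if Definition 1 imposes (1) on it. Subintervals of admissible intervals are admissible. Let $I$ be admissible, and suppose first that $\sup_IF<\infty$. If $|J|\ge(1-\frac1{2\Delta})|I|$, then (1) gives $\sup_IF\le\Delta\sup_JF+\frac12\sup_IF$, so $\sup_IF\le2\Delta\sup_JF$. Any $J$ can be grown to $I$ in $\lceil2\Delta\ln(|I|/|J|)\rceil$ such steps. Hence, for a constant $t_0$,
$$\sup_IF\le(2|I|/|J|)^{t_0}\sup_JF. \tag{3}$$

Now apply (3) inside an open piece, with $J$ fixed and one end of $I$ approaching a breakpoint. This shows that $F$ is bounded near every breakpoint and, in the global case, near $0$. So the supremum is finite on every admissible interval, and (3) holds for all of them. This proves Part 2, and Part 1 for $b\le2a$.

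If $b>2a$, let $N=\lceil2\log_2(b/a)\rceil$ and $g=(b/a)^{1/N}\le\sqrt2$. The admissible intervals $[ag^i,ag^{i+2}]$, $0\le i\le N-2$, cover $I$. Consecutive ones share at least a third of each, and one of them meets $J$ in length at least $|J|/N$. Repeated use of (3) gives the factor $6^{t_0N}(2N|I|/|J|)^{t_0}$, which proves Part 1 for a suitable $t$.

For Part 3, monotonicity gives $F\le F(x')$ on $[2x'/3,x']$ or on $[x',3x'/2]$. Apply Part 1 with this interval as $J$ and the convex hull of $J\cup\{x\}$ as $I$. ◀

### 2.2 Algorithm for Sum Query

The following lemma is proved in Section 3.

▶ **Lemma 3** (Maximum search). *Let $F$ be spike-free. There is a number $K=\tilde O(1)$ such that every nonempty multiset $X$ of at most $n$ points has a deterministic search structure of size $\tilde O(|X|)$. Given $q$, it returns $p^*\in X$ with $f(p,q)\le Kf(p^*,q)$ for all $p\in X$. Construction and any $m$ searches take $\tilde O(|X|+m)$ time in total. If (2) holds, every search takes $\tilde O(1)$ time.*

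Huang and Xu search for the large terms and sample the rest. We do this at every sampling rate, in the manner of [3, 5, 14].

Let $P_0=P$, and form $P_{j+1}$ by keeping each element of $P_j$ independently with probability $1/2$. We use $O(\log n)$ levels, so that the last is empty with high probability. Over each $P_j$ we build a balanced binary tree, with a search structure at every node.

For a query $q$, write $v_p=f(p,q)$. To *extract* points from $P_j$, keep a priority queue of disjoint subtrees, initially the whole tree. The key of a subtree is the value of the point that its search structure returns. In one step we output the point with the largest key, and replace its subtree by the $O(\log n)$ subtrees hanging off the path to that point. Every extracted point has at least $1/K$ times the value of every point that remains.

The parameter $\beta=O(kd\log n)$ below is fixed in Lemma 4.

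> **Algorithm 1** EstimateSum$(q,\epsilon)$
>
> **Input:** A query point $q$ and $\epsilon\in(0,1)$. **Output:** An estimate $\bar S$ of $S(q)$.
>
> 1. Set $\kappa=\lceil32\beta K^2/\epsilon^2\rceil$.
> 2. From each $P_j$ extract a set $E_j$ of $\min\{\kappa,|P_j|\}$ points. If an extracted value is infinite, output $\infty$.
> 3. Set $\tau_j=K\min_{p\in E_j}v_p$ if $|P_j|>\kappa$, and $\tau_j=0$ otherwise.
> 4. For $\tau>0$, let $j(\tau)$ be the least $j$ with $\tau_j\le\tau$. Let $\bar N(\tau)=2^{j(\tau)}\,|\{p\in E_{j(\tau)}:v_p>\tau\}|$.
> 5. Output $\bar S=\int_0^\infty\bar N(\tau)\,d\tau$.

The function $\bar N$ changes only at the extracted values and at the $\tau_j$, so the integral can be computed after sorting these numbers.

### 2.3 Algorithm Analysis

Let $\mathcal Y$ be the family of all sets $\{p\in P:f(p,q)>\tau\}$ with $q\in\mathbb{R}^d$ and $\tau>0$.

▶ **Lemma 4.** *We have $|\mathcal Y|\le n^{O(kd)}$. For a suitable $\beta=O(kd\log n)$, with high probability, all $Y\in\mathcal Y$ and all levels $j$ satisfy*
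$$\big|\,|Y\cap P_j|-2^{-j}|Y|\,\big|\le\sqrt{\beta2^{-j}|Y|}+\beta. \tag{4}$$

**Proof.** Within each piece, $\{r:F(r)>\tau\}$ is an interval. So each $Y$ is determined by at most $2k$ open or closed balls, and balls cut out only $n^{O(d)}$ subsets of $P$. By Bernstein's inequality, (4) fails for a given $Y$ and $j$ with probability at most $2e^{-\beta/2}$. A union bound completes the proof. ◀

▶ **Theorem 5.** *Let $F$ be piecewise monotone and spike-free. The structure above has size $\tilde O(n)$. With high probability over its construction, Algorithm 1 satisfies $|\bar S-S(q)|\le\epsilon S(q)$ for all $q$ and $\epsilon$, even if they are chosen adaptively. Construction and any $m$ queries of accuracy $\epsilon$ take $\tilde O(n+m/\epsilon^2)$ time in total. If (2) holds, every query takes $\tilde O(\epsilon^{-2})$ time.*

**Proof.** A query makes $\tilde O(\epsilon^{-2})$ searches, so the size and time bounds follow from Lemma 3.

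Assume that (4) holds and that the last level is empty. Neither event depends on the queries. An infinite sum is detected by the first extraction from $P_0$, so suppose $S(q)<\infty$.

Let $N(\tau)$ and $N_j(\tau)$ count the points with $v_p>\tau$ in $P$ and in $P_j$. Fix $\tau>0$ and let $j=j(\tau)$. All points of $P_j\setminus E_j$ have value at most $\tau_j\le\tau$, so $\bar N(\tau)=2^jN_j(\tau)$. If $j=0$, this equals $N(\tau)$.

If $j>0$, then $\tau<\tau_{j-1}$, and hence $N_{j-1}(\tau/K)\ge\kappa$. Put $\mu=2^{1-j}N(\tau/K)$. By (4), $\kappa\le\mu+\sqrt{\beta\mu}+\beta\le2\mu+2\beta$. Since $\kappa\ge4\beta$, we get $\mu\ge\kappa/4$, that is, $2^j\le8N(\tau/K)/\kappa$. A second use of (4) gives
$$|\bar N(\tau)-N(\tau)|\le\sqrt{\beta2^jN(\tau)}+\beta2^j\le\Big(\sqrt{\tfrac{8\beta}\kappa}+\tfrac{8\beta}\kappa\Big)N(\tau/K)\le\frac\epsilon K\,N(\tau/K).$$
Finally, integrate over $\tau$, using $\int_0^\infty N(\tau)\,d\tau=S(q)$ and $\int_0^\infty N(\tau/K)\,d\tau=KS(q)$. ◀

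## 3 Maximum Search using Interval Core-sets

This section proves Lemma 3.

### 3.1 Core-sets for Covering by Intervals

For a closed interval $I$, possibly a single point, let $I^R=\{x:\operatorname{dist}(x,I)\le R|I|\}$. Let $A$ be a nonempty finite set. For $y\in\mathbb{R}^A$ and $C\subseteq A$, write $y(C)=\{y_p:p\in C\}$. Products of vectors are taken coordinatewise, and the product of subspaces is the span of the products of their vectors. The all-ones vector is $\mathbf 1$.

▶ **Theorem 6.** *For every $k$ there is a constant $e_k$ with the following property. Let $V\subseteq\mathbb{R}^A$ be a subspace that contains $\mathbf 1$ and has dimension at most $D$, where $D\ge2$. Put $R=D^{e_k}$. Then there is a nonempty $C\subseteq A$ with $|C|\le R$ such that, for all $y\in V$ and all closed intervals $I_1,\dots,I_k$,*
$$y(C)\subseteq I_1\cup\dots\cup I_k\quad\Longrightarrow\quad y(A)\subseteq I_1^R\cup\dots\cup I_k^R .$$

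When $V$ consists of the affine functions on $A\subset\mathbb{R}^d$, this is a core-set for covering by $k$ parallel slabs, each expanded relative to its own width.

We use barycentric spanners [4]. Given a subspace $Z\subseteq\mathbb{R}^A$ of dimension $z\ge1$, one can find, deterministically and in $|A|z^{O(1)}$ time, a set $B\subseteq A$ of size $z$ such that
$$\|x\|_\infty\le2z\max_{p\in B}|x_p|\quad\text{for all }x\in Z. \tag{5}$$
We call $B$ a *spanner* of $Z$. We also need the fact that rounding cannot increase dimension by much.

▶ **Lemma 7.** *Let $U\subseteq\mathbb{R}^A$ have dimension at most $s$, and let $\eta<1/(4s^2)$. The 0/1 vectors within $\ell_\infty$-distance $\eta$ of $U$ span a space of dimension less than $2s$.*

**Proof.** Otherwise some $2s$ of these vectors, restricted to some $2s$ coordinates, form a nonsingular 0/1 matrix. All its singular values are at most $2s$. It differs by at most $\eta$ per entry from a matrix of rank at most $s$, so its $s$ smallest singular values are at most $2s\eta$. Its determinant is then a nonzero integer of absolute value at most $(4s^2\eta)^s<1$, which is impossible. ◀

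Theorem 6 will follow from an algorithmic version. Here $y$ is accessed by reading its coordinates.

▶ **Lemma 8.** *In the setting of Theorem 6, there is a deterministic structure that is built in $|A|R$ time and holds a nonempty set $C\subseteq A$ with $|C|\le R$. It supports a check whose input is a vector $y\in V$ and at most $k$ closed intervals $I_i$ covering $y(C)$. A check has one of two outcomes.*

1. *It accepts in time $R$, and then $y(A)\subseteq\bigcup_iI_i^R$.*
2. *It rebuilds the structure in time $|A|R$, possibly changing $C$.*

*The size is always at most $|A|R$, and at most $R$ rebuilds ever occur.*

**Proof.** Let $U=V^k$. Since $\mathbf 1\in V$, the space $U$ contains every polynomial of degree at most $k$ in a vector of $V$. Set
$$s=D^k\ge\dim U,\qquad M=10s^2,\qquad\eta=\frac1{4M},\qquad\theta=\frac\eta{c_k},\qquad\delta=\frac{\theta^k}M,$$
where the constant $c_k\ge8k$ is chosen below.

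The structure keeps a list of linearly independent 0/1 vectors, each within $\ell_\infty$-distance $\eta$ of $U$. Initially the list contains only $\mathbf 1$. Let $W$ be its span. By Lemma 7, $\dim W<2s$, so $Z=U+W^2$ has dimension at most $5s^2$. We store a spanner $B$ of $Z$, for which the factor in (5) is at most $M$.

If $k=1$, we let $C=B$. If $k\ge2$, we also keep a *child* structure for the space $WV$, with dimension bound $2sD$ and $k-1$ intervals. Then $C$ is the union of $B$ and the child's set.

> **Algorithm 2** Check$(y,I_1,\dots,I_j)$, where $j\le k$
>
> 1. Let $H$ be the convex hull of the intervals. If some $|I_i|\ge\delta|H|$, accept.
> 2. Apply an affine map to $y$ and the intervals so that $H=[0,1]$. Let $a_1\le\dots\le a_j$ be their left endpoints, and let $g$ be the midpoint of the largest gap between consecutive $a_i$. Define $b_p=1$ if $y_p<g$, and $b_p=0$ otherwise.
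> 3. Solve a linear system to test whether some $w\in W$ agrees with $b$ on $B$. If none does, compute all of $b$, append it to the list, recompute $B$, build a new child, and stop.
> 4. In the child, check $y'=by+a_1(\mathbf 1-b)$ against the intervals with $a_i<g$. Then check $y''=(\mathbf 1-b)y+a_jb$ against the other intervals. Stop as soon as the child rebuilds, and accept if both checks accept.

*Step 1 is correct.* Let $x$ be the midpoint of $H$. Then $|y-x|\le|H|/2$ on $B$, so $|y-x|\le M|H|/2$ on $A$ by (5). Hence $y(A)\subseteq I_i^{M/\delta}$. A check with a single interval always ends here.

*The vector $b$ is within $\eta$ of $U$.* In Step 2 all intervals are shorter than $\delta$. Thus $a_1=0$ and $a_j>1/2$, and every $a_i$ is at distance at least $1/(4k)$ from $g$. The vector $\prod_i(y-a_i\mathbf 1)\in U$ has absolute value at most $\delta$ on $B$, and therefore at most $M\delta=\theta^k$ on $A$. So every $y_p$ is within $\theta<1/(4k)$ of some $a_i$, and lies on the same side of $g$ as that $a_i$.

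Fix an infinitely differentiable function $\psi$, depending only on $k$, that equals $1$ on $(-\infty,-\frac1{4k}]$ and $0$ on $[\frac1{4k},\infty)$. Let $\varphi$ be the polynomial of least degree that interpolates $\psi(x-g)$ at the distinct $a_i$. Its degree is less than $k$. Its coefficients in Newton form are divided differences, so they are bounded by $\max_{i<k}\|\psi^{(i)}\|_\infty$. Hence $|\varphi'|\le c_k$ on $[-1,2]$, for a constant $c_k$ that depends only on $k$. It follows that
$$\varphi(y)\in U\quad\text{and}\quad\|\varphi(y)-b\|_\infty\le c_k\theta=\eta .$$

*Step 3 decides whether $b\in W$.* If no $w$ exists, then $b\notin W$, and appending $b$ preserves the properties of the list. Suppose that $w$ exists. The vector $w^2-w\in Z$ vanishes on $B$, so it vanishes on $A$, and $w$ is a 0/1 vector. The vector $w-\varphi(y)\in Z$ has absolute value at most $\eta$ on $B$, so at most $1/4$ on $A$. Therefore $\|w-b\|_\infty<1$, and $w=b$.

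*Step 4 is correct.* Since $b\in W$, both $y'$ and $y''$ lie in $WV$. No interval contains $g$, and each side of $g$ has between $1$ and $k-1$ intervals. The left intervals cover $y'(C)$ and the right intervals cover $y''(C)$, so both calls are valid. Every $y_p$ equals $y'_p$ or $y''_p$, so acceptance of both calls gives the required covering of $y(A)$.

*Costs.* The list grows fewer than $2s$ times. If a child rebuilds at most $R'$ times during its life, the whole structure rebuilds at most $2s(R'+1)$ times. The recursion has depth $k$, and each level raises the dimension bound to a power that depends only on $k$. An accepting check reads $y$ only on $C$. All the stated bounds therefore hold for a large enough $e_k$. ◀

**Proof of Theorem 6.** Build the structure of Lemma 8. As long as some valid check would cause a rebuild, perform that check. This ends after at most $R$ rebuilds, and then every valid check accepts. ◀

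### 3.2 Searching within One Scale

▶ **Lemma 9.** *Let $F$ be spike-free and let $A\subset\mathbb{R}^d$ be finite and nonempty. Consider only queries whose distances to $A$ are positive and within a factor $\lambda$ of each other. For these, the conclusions of Lemma 3 hold for $A$ with $K=(2\lambda d)^{O(1)}$.*

*If $F$ is globally spike-free, there is also a nonempty $C\subseteq A$ of size $(2d)^{O(1)}$ with $\max_{p\in A}f(p,q)\le(2d)^{O(1)}\max_{p\in C}f(p,q)$ for every $q\in\mathbb{R}^d$.*

**Proof.** Let $V\subseteq\mathbb{R}^A$ be spanned by $\mathbf 1$, the $d$ coordinate functions and $p\mapsto\|p\|^2$. For every $q$, the vector $y_p=\|p-q\|^2$ lies in $V$. Build the structure of Lemma 8 with $D=d+2$.

Given $q$, group the distances from $q$ to $C$ by the piece of $F$ that contains them. Let $J_i=[u_i,v_i]$ be the convex hull of the $i$-th group. Check $y$ against the intervals $I_i=[u_i^2,v_i^2]$, and start again after any rebuild. When the check accepts, return the point $p^*\in C$ that maximizes $f(\cdot,q)$. Since $F$ is monotone on each piece, $\sup_{J_i}F\le f(p^*,q)$ for every $i$.

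Let $p\in A$ and $r=\|p-q\|$. Then $r^2\in I_i^R$ for some $i$. Writing $J=[u,v]$ for $J_i$, we claim that $r\in J^{3R}$.

- If $r>v$, then $r-v\le R(v^2-u^2)/(r+v)\le R|J|$.
- If $r<u$ and $v\le2u$, then $u-r\le R(v^2-u^2)/u\le3R|J|$.
- If $r<u$ and $v>2u$, then $u-r\le u<|J|$.

If $J$ is a point, then $r\in J$ and $f(p,q)\le f(p^*,q)$. Otherwise apply Lemma 2(1) to $J$ and the convex hull of $J\cup\{r\}$. It gives $f(p,q)\le(8\lambda R)^tf(p^*,q)$. All rebuilds together cost $|A|(2d)^{O(1)}$.

For globally spike-free $F$, use the set $C$ of Theorem 6 and Lemma 2(2) in the same argument.

If (2) holds, let $C$ instead be a spanner of $V^{\deg\pi}$, and return its best point. By (5), some point of $C$ maximizes $|\pi(y_p)|$ over $A$ up to a factor $(2d)^{O(1)}$. Also, $F_0$ varies by a factor $(2\lambda)^{O(1)}$ over the distances involved. No rebuild is needed. ◀

### 3.3 Separating the Scales

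We now split the points, for each query, into few groups that can be searched separately. The tool is a ring-separator tree in the style of [11, 13].

**Proof of Lemma 3.** Keep one copy of each repeated point, and put $H=\lceil8d\ln n\rceil$. A node of the tree holds a set $X$ of $N$ points. It is a leaf if $N\le8d$.

Otherwise let $u=\lfloor N/(4d)\rfloor\ge N/(8d)$. Consider the box whose $i$-th side runs from the $u$-th smallest to the $u$-th largest $i$-th coordinate in $X$. It contains more than $N/2$ points, so its longest side has length $h>0$. Cut that side in half, and let $Q$ be a half-box containing at least $N/4$ points. Let $c$ be the center of $Q$, and let $g(x)$ be the $\ell_\infty$-distance from $x$ to $Q$. At least $u$ points have $g\ge h/2$.

Divide $[0,h/2]$ into $H$ intervals of length $\omega=h/(2H)$. The interior $(g_0,g_0+\omega)$ of one of them contains the $g$-values of at most $N/H$ points. Put
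$$X_{\rm in}=\{p\in X:g(p)\le g_0\},\qquad X_{\rm out}=\{p\in X:g(p)\ge g_0+\omega\}.$$
The two children hold $X\setminus X_{\rm out}$ and $X\setminus X_{\rm in}$. Each has at most $(1-\frac1{8d})N$ points, and together they have at most $(1+\frac1H)N$. So the depth is at most $H$, and each level holds at most $e$ times as many points as the root.

If $g(q)\le g_0+\omega/2$, a query searches $X_{\rm out}$ and descends to $X\setminus X_{\rm out}$. Otherwise it searches $X_{\rm in}$ and descends to $X\setminus X_{\rm in}$. It scans the leaf that it reaches, and returns the best point found. It remains to describe the two searches.

Let $p$ belong to the searched set. Of $p$ and $q$, let $x$ be the one with the larger value of $g$. The other has $g\le h/2$, and so lies within distance $h\sqrt d$ of $c$. Since $g$ is 1-Lipschitz, both $\|p-q\|$ and $\|x-c\|$ are at least $\omega/2$. They differ by at most $h\sqrt d$, so
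$$\|p-q\|\text{ and }\|x-c\|\text{ are within a factor }\Lambda=1+4H\sqrt d\text{ of each other.} \tag{6}$$

When $X_{\rm in}$ is searched, $x=q$. By (6), Lemma 9 applies with $\lambda=\Lambda^2$.

When $X_{\rm out}$ is searched, $x=p$. We split $X_{\rm out}$ in advance into the points with $\|p-c\|\le r_-/\Lambda$, those with $\|p-c\|\ge\Lambda r_+$, and the rest. Lemma 9 applies to the rest with $\lambda=\Lambda^4r_+/r_-$. In each of the first two groups, Lemma 2(3) shows that $f(p,q)$ is within a factor $(3\Lambda)^{2t}$ of $F(\|p-c\|)$. By monotonicity, $F(\|p-c\|)$ is largest at the point of the group nearest to $c$ or at the one farthest from $c$. It suffices to examine these two points.

A search visits at most $H+1$ nodes. The approximation factors do not multiply along the path, because each point is searched at one node only. The lemma follows. ◀

## 4 The Limits of Core-sets and Data Structures

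Write $G(x)=F(\sqrt x)$. Both lower bounds come from turning a spike into an arithmetic progression of squared distances.

▶ **Lemma 10.** *Let $\ell\ge1$ be an integer and let $T>0$. Suppose that $F$ is not spike-free, or that $F(0)<\infty$ and $F$ is not globally spike-free. Then there are $x\ge0$ and $h\ne0$ with $x+\ell h\ge0$ and*
$$\infty>G(x)>T\sum_{j=1}^{\ell}G(x+jh).$$
*If $F$ is not spike-free, we may also require $\ell|h|\le x/2$.*

**Proof.** Choose an interval $[a,b]$ on which (1) fails for $\Delta=12\ell^2T$, with $b\le2a$ if $F$ is not spike-free. Let $\mu$ be the average of $F$ on it. Pick $r\in[a,b]$ with $F(r)>\Delta\mu$, and put $x=r^2$ and $I=[a^2,b^2]$. The average of $G$ on $I$ is at most $2b\mu/(a+b)\le2\mu$.

Let $h$ point from $x$ toward the farther end of $I$, with $|h|$ uniform in $(0,|I|/(6\ell))$. Then $\mathbb E\,G(x+jh)\le12\ell\mu$ for $1\le j\le\ell$. Some $h$ therefore makes the sum at most $12\ell^2\mu$. If $b\le2a$, then $|I|\le3x$, and so $\ell|h|\le x/2$. ◀

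An *$\epsilon$-core-set* of $P$ is a subset with non-negative weights whose weighted sum is within a factor $1\pm\epsilon$ of $S(q)$ for every $q$.

▶ **Theorem 11.** *Let $F$ be piecewise monotone. If $F$ is globally spike-free, every $P$ has an $\epsilon$-core-set of size $\tilde O(\epsilon^{-2})$. Otherwise, for every $n$ there is a set of $n$ points in dimension $\lceil\log_2n\rceil+1$ such that every $\frac12$-core-set contains all of them.*

**Proof.** For the upper bound we use the peeling argument of Varadarajan and Xiao [23]. Let $R=(2d)^{O(1)}$ bound both the size and the factor in the second part of Lemma 9. Remove such a set $C_1$ from $P$, then such a set $C_2$ from what remains, and so on. If $p\in C_i$, each of $C_1,\dots,C_i$ contains a point of value at least $f(p,q)/R$. So $f(p,q)\le RS(q)/i$.

Number the points in order of removal, and let $A_j$ consist of those numbered in $[2^j,2^{j+1})$. Then $f(p,q)\le R^2S(q)/|A_j|$ on $A_j$. By Lemma 4 and Hoeffding's inequality, $A_j$ has a subset of size $O(kd\gamma^{-2}\log n)$ that preserves, within $\gamma$, the fraction of points in every $Y\in\mathcal Y$. Give its points equal weights of total $|A_j|$. Integrating over $\tau$ shows that the error for $A_j$ is at most $\gamma R^2S(q)$. Take $\gamma=\epsilon/(R^2(1+\log_2n))$.

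For the lower bound, any $n$ distinct points will do if $F(0)=\infty$. Otherwise apply Lemma 10 with $\ell=\lceil\log_2n\rceil$ and $T=10n$. For $n$ distinct vectors $z\in\{0,1\}^\ell$, define
$$p_z=(\sqrt{|h|}\,z,\,0),\qquad q_z=\begin{cases}(\sqrt{|h|}\,z,\ \sqrt x)&\text{if }h>0,\\(\sqrt{|h|}\,(\mathbf 1-z),\ \sqrt{x+\ell h})&\text{if }h<0.\end{cases}$$
In both cases $\|p_{z'}-q_z\|^2=x+h\|z-z'\|_1$. At $q_z$, the point $p_z$ contributes $G(x)$, and all other points together contribute at most $G(x)/10$. So every weight in a $\frac12$-core-set is less than $2$. If $p_z$ were omitted, the estimate at $q_z$ would be at most $G(x)/5<S(q_z)/2$. ◀

The *Orthogonal Vectors (OV) conjecture* states that, for every $\delta>0$, no bounded-error algorithm decides in time $n^{2-\delta}\ell^{O(1)}$ whether two sets of $n$ vectors in $\{0,1\}^\ell$ contain an orthogonal pair, one vector from each set. We assume it for our real RAM when the machine is given, as advice, $\ell^{O(1)}$ real numbers that depend only on $n$ and $\ell$. This is formally stronger than the word RAM version, which follows from the Strong Exponential Time Hypothesis [24]. We use advice because the spikes of an arbitrary $F$ need not lie at computable places.

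▶ **Theorem 12.** *Assume this OV conjecture, and let $F$ be piecewise monotone and not spike-free. For all constants $c\ge1$ and $\delta>0$, no bounded-error algorithm answers $m$ sum queries within a factor $n^c$ in total time $(n^c+mn^{1-\delta})d^{O(1)}$ for all $n,m,d$, even if the queries are known in advance.*

**Proof.** Take an OV instance and apply Lemma 10 with $T=n^{2c+3}$. Let $\sigma=\sqrt{|h|/2}$. Map each vector $a$ of the first set and each vector $b$ of the second set into $\mathbb{R}^{\ell+2}$ by
$$p_a=\big(\sigma a,\ \sigma\sqrt{\ell-\|a\|_1},\ 0\big),\qquad q_b=\big(-\operatorname{sgn}(h)\sigma b,\ 0,\ \sqrt{x-\sigma^2\ell-\sigma^2\|b\|_1}\big). \tag{7}$$
The last coordinate of $q_b$ is real and positive because $\ell|h|\le x/2$. Expanding gives $\|p_a-q_b\|^2=x+h\langle a,b\rangle$.

So $S(q_b)\ge G(x)$ if $b$ has an orthogonal partner, and $S(q_b)<nG(x)/T$ otherwise. An $n^c$-approximation distinguishes these cases. The distance between any two constructed points is determined by their types, their Hamming weights and their inner product. The advice consists of $x$, $h$ and the values of $F$ at these $\ell^{O(1)}$ distances.

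Split the points $p_a$ into groups of size about $n^{1/c}$, and ask all $n$ queries of each group. Repeat $O(\log n)$ times to reduce the error. This solves the OV instance in time $(n^{2-1/c}+n^{2-\delta/c})\ell^{O(1)}\log n$, contradicting the conjecture. ◀

## 5 Spectral Sparsification using Sum Queries

Let $P$ now consist of distinct points. Let $L$ be the Laplacian of the complete graph on $P$ with weights $w_{uv}=f(u,v)$. An *$\epsilon$-sparsifier* is a reweighted subgraph whose Laplacian lies between $(1-\epsilon)L$ and $(1+\epsilon)L$ in the semidefinite order. In the next two lemmas $F$ is spike-free.

▶ **Lemma 13.** *With high probability over preprocessing, the following holds for a set $X$ of at most $n$ points. Given any $q$ whose sum $S(q)$ over $X$ is positive and finite, we can draw $p\in X$ with probability exactly $f(p,q)/S(q)$, independently of earlier draws. Preprocessing and $m$ draws take $\tilde O(|X|+m)$ expected time.*

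**Proof.** Build a balanced binary tree over $X$, with a separate copy of the structure of Theorem 5 at each node. Use accuracy $1/(10\lceil\log_2n\rceil)$, and let $\bar S$ be the estimate at the root. Descend the tree, choosing each child with probability proportional to its estimate.

The probability $\rho$ of the path taken is known, and its leaf $p$ satisfies $f(p,q)\le2\rho\bar S$. Accept $p$ with probability $f(p,q)/(2\rho\bar S)$, and otherwise try again. A trial outputs each $p$ with probability $f(p,q)/(2\bar S)$, and succeeds with constant probability. ◀

▶ **Lemma 14.** *In $\tilde O(n)$ time we can find a forest in the graph whose Laplacian $L_T$ satisfies $L_T\preceq L\preceq n^3K^{\log_2n}L_T$.*

**Proof.** We run an approximate version of Borůvka's algorithm, keeping a root in each component. In each round, every component with an outgoing edge of positive weight proposes one within a factor $K$ of the heaviest. To find these edges, label the components in binary. For each bit, every point searches, by Lemma 3, among the points whose labels have the opposite bit.

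Each such component then selects the heaviest *proposed* edge incident to it, with ties broken in a fixed order. Along a chain of selections the weights do not decrease, and the chain ends at an edge selected from both sides. The root of one of these sides becomes the root of the merged component. There are at most $\log_2n$ rounds.

We claim that if $u$ and $v$ are in different components at the start of round $j$, then after that round $u$ is joined to its root by edges of weight at least $w_{uv}/K^j$. Indeed, every edge on the chain that starts at the component of $u$ has weight at least $w_{uv}/K$. By induction, $u$ and the endpoints of these edges are joined to their old roots by edges of weight at least $w_{uv}/K^j$.

Apply the claim in the round that merges $u$ and $v$. Every edge $uv$ of positive weight is thus spanned by a forest path whose weights are at least $w_{uv}/K^{\log_2n}$. By the Cauchy–Schwarz inequality, its term in $L$ is at most $nK^{\log_2n}L_T$. Summing over the edges proves the lemma. ◀

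We use two standard facts, both of which hold with high probability.

- **(a)** For a graph with $n$ vertices and $m$ edges, we can compute in $(m+n)\log^{O(1)}n$ time vectors $z_u\in\mathbb{R}^{O(\log n)}$ such that $\|z_u-z_v\|^2$ is within a factor $2$ of the effective resistance, for all connected $u,v$. The time does not depend on the weights [17, 18, 20].
- **(b)** Let $L'\succeq L$ be a Laplacian with effective resistances $R_e$. Draw $O(\zeta\xi^{-2}\log n)$ edges of $L$ independently, with probabilities $\rho_e\ge w_eR_e/\zeta$, where $\zeta\ge1$ and $0<\xi<1$. Give each the weight $w_e/\rho_e$, and let $\tilde L$ be the average of their Laplacians. Then $-\xi L'\preceq\tilde L-L\preceq\xi L'$ [20, 21].

▶ **Theorem 15.** *Let $F$ be piecewise monotone. If $F$ is spike-free, an $\epsilon$-sparsifier with $O(n\epsilon^{-2}\log n)$ edges can be computed with high probability in $\tilde O(n/\epsilon^2)$ time. Otherwise, under the OV conjecture of Section 4, a $\frac12$-sparsifier cannot be computed in time $n^{2-\delta}d^{O(1)}$ for any $\delta>0$.*

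**Proof.** We refine a sequence of approximations, as in [16]. Let $L_\lambda=L+\lambda L_T$. Suppose we have a graph with $\tilde O(n)$ edges whose Laplacian is within a factor $4$ of $L_\lambda$. By (a), we obtain vectors $z_u$ whose squared distances are within a constant factor of the resistances $R_e$ of $L_\lambda$.

For each coordinate $i$, sort the points by $z_{u,i}$ and split them recursively into halves. At a split with dividing value $x$, give each point $u$ of the set being split the mass $(z_{u,i}-x)^2\bar S_u$. Here $\bar S_u$ estimates, within $1\pm\xi/10$, the total weight from $u$ to the other half. To draw an edge, choose a triple (coordinate, split, $u$) with probability proportional to its mass. Then draw $v$ from the other half by Lemma 13.

For each $i$, the endpoints of an edge $e=uv$ are separated by exactly one split, say at the value $x_i$. Put
$$\mu_e=\sum_i\big((z_{u,i}-x_i)^2+(z_{v,i}-x_i)^2\big).$$
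Since $x_i$ lies between $z_{u,i}$ and $z_{v,i}$, the number $\mu_e$ is within a factor $2$ of $\|z_u-z_v\|^2$. The edge is drawn with probability $(1\pm\xi/10)w_e\mu_e/\mu$, where $\mu$ is the total mass. Moreover, $\mu=O(\sum_ew_eR_e)=O(n)$.

So (b) applies with $L'=L_\lambda$ and $\zeta=O(n)$. Using the computable value $w_e\mu_e/\mu$ in place of the true probability changes each weight by a factor $1\pm\xi/10$. After adjusting constants, we obtain in $\tilde O(n/\xi^2)$ time a Laplacian $\tilde L$ with $O(n\xi^{-2}\log n)$ edges and
$$-\xi L_\lambda\preceq\tilde L-L\preceq\xi L_\lambda .$$

Start with $\lambda$ equal to the least power of two above $n^3K^{\log_2n}$. By Lemma 14, $\lambda L_T$ is within a factor $2$ of $L_\lambda$. With $\xi=1/2$, the Laplacian $\tilde L+\lambda L_T$ lies between $\frac12L_{\lambda/2}$ and $3L_{\lambda/2}$, so we may halve $\lambda$ and repeat. After $\tilde O(1)$ rounds we reach $\lambda=1$. Since $L_1\preceq2L$, a last round with $\xi=\epsilon/2$ gives the sparsifier.

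For the lower bound, remove repeated vectors from each set of an OV instance, and take all the points in (7). The cut between the points $p_a$ and the points $q_b$ has weight at least $G(x)$ if there is an orthogonal pair, and less than $n^2G(x)/T$ otherwise. A $\frac12$-sparsifier distinguishes the two cases. ◀
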